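# Optimal Dynamic Regret for On-Policy Imitation Learning from a Converging Supervisor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known dynamic regret guarantees for imitating a converging supervisor rely on a stability condition: the sensitivity of the dynamics, relative to the curvature of the loss, must satisfy $\rho<1$. We remove this condition and determine the optimal regret. With $d$ policy parameters, and round-$i$ labels within $f_i$ of all later labels, the minimax dynamic regret after $N$ rounds has order $N^{(d-3)/(d-1)}+\sum_i f_i^2$ for $d\ge4$ and $1+\sum_i f_i^2$ for $d\le3$. We then show that $\rho=1$ is not the stability threshold of online gradient descent. For every $\rho<4/\pi$, its regret on smooth losses is $O(1+\sum_i f_i^2)$, independently of the dimension. The constant $4/\pi$ is optimal.

**Keywords:** Imitation Learning, Dynamic Regret, Fixed Points

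## 1 Introduction

A robot trained by on-policy imitation runs its current policy and asks a supervisor to label the states it visits [1]. Often the supervisor is also learning, as with an operator who is new to an interface or a planner whose model is still being fitted. The training loss then moves for two reasons: the labels drift, and each policy update changes the states to be labeled. A natural goal is low *dynamic regret* against the final supervisor. This asks that most deployed policies be nearly optimal on their own state distributions, as judged by labels that were not yet available.

Balakrishna et al. [2] introduced this problem. Their main result [2, Theorem 4.2] gives sublinear dynamic regret when
$$\alpha>4G\eta\sup_{a\in\mathcal A}\|a\|. \tag{1}$$
Here $\alpha$ is the strong convexity of the loss, $G$ bounds the policy Jacobian, $\eta$ is the sensitivity of the trajectory distribution, and $\mathcal A$ is the action space. Their proof gives the rate $O(1+\sum_i f_i)$, where $f_i$ bounds the change in the labels after round $i$. Condition (1) makes retraining a contraction, and it fails whenever the dynamics are sensitive enough.

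This paper strengthens that theorem in two ways. First, we drop (1) and add no assumption in its place. We give an algorithm with sublinear regret at every sensitivity, and a lower bound that matches it in $N$ and $(f_i)$ in each dimension. This algorithm searches over policies and is not computationally efficient. Second, we find the exact stability threshold of two efficient methods, online gradient descent and a proximal form of greedy retraining. For these methods the factor $4$ in (1) can be replaced by $\pi=3.14\ldots$ and by nothing smaller, and the rate improves to $O(1+\sum_i f_i^2)$. The new range contains problems with several isolated equilibria, so the proof uses contraction of areas in place of contraction of distances.

## 2 Related Work

DAgger [1] controls static regret for a fixed supervisor. Convergence and dynamic regret were studied under stability conditions in [3, 4]. The analysis in [2] reduces to the predictable online learning problems of Cheng et al. [5], which admit sublinear dynamic regret in the contractive regime. Outside that regime, [5] treats special cases, including the boundary case with summable drift and dimension one without drift. It also relates dynamic regret without drift to fixed point problems, and notes that grid search then gives sublinear regret asymptotically. Bounds in terms of squared variation appear in [6]. We obtain the optimal rate with drift, at arbitrary sensitivity.

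The same feedback loop is studied as performative prediction [7]. Recent work bounds cumulative losses under contraction, with external drift [8] or with several agents [9]. Farina and Perdomo [10, 11] find stable *mixtures* of models at any sensitivity, which corresponds to static regret, and single stable models when the sensitivity ratio is at most one. Diakonikolas [12] finds $\epsilon$-approximate fixed points of $(1+O(\epsilon))$-Lipschitz maps. Anagnostides et al. [13] prove PPAD-hardness and exponential query bounds just beyond that range. Their sensitivity is measured in Wasserstein distance. We show that under the total variation assumption of [2], gradient descent works on a fixed interval beyond the ratio one.

Our search builds on divide-and-conquer algorithms for Brouwer fixed points [14, 15] and on the exclusion balls of Lipschitz optimization [16]. The added difficulties are that each query costs regret, the answers drift, and the losses need not be smooth. The lower bound rests on a theorem of Chen and Teng [17]. Encoding a fixed point problem in a quadratic loss is also done in [5, 13].

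Smith [18] and Li and Muldowney [19] proved that bounded orbits of area-contracting flows converge to equilibria. We need a quantitative version for perturbed discrete iterations, which we derive by constructing a potential. The number $4/\pi$ is the projection constant of the Euclidean plane [20], and Lemma 4.1 uses the classical averaging argument behind that value.

## 3 Converging Supervisor Framework and Preliminaries

### 3.1 On-Policy Imitation Learning

We use the model of [2]. A Markov decision process has state space $\mathcal S$, Euclidean action set $\mathcal A$ and horizon $T$. Policies $\pi_\theta:\mathcal S\to\mathcal A$ are differentiable in $\theta\in\Theta$, where $\Theta\subset\mathbb R^d$ is convex and compact with diameter $D>0$. Passing to its affine hull, we assume that $\Theta$ has interior. We write $\Pi$ for projection onto $\Theta$, and $p_x$ for the law of the state trajectory $\tau=(s_1,\dots,s_T)$ under $\pi_x$. Unmarked norms are Euclidean or operator norms.

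**Definition 3.1. Supervisor:** Round $i$ is labeled by $\psi_i:\mathcal S\to\mathcal A$. The supervisors are *$f$-Cauchy* if $\|\psi_i(s)-\psi_j(s)\|\le f_i$ for all $s$ and all $j>i$.

**Definition 3.2. Losses:** Let
$$\ell(\theta;x,\psi)=\mathbb E_{\tau\sim p_x}\Big[\frac1T\sum_{t=1}^T\|\pi_\theta(s_t)-\psi(s_t)\|^2\Big].$$
In round $i$ the learner plays $\theta_i$ and then observes the function $\hat\ell_i=\ell(\cdot\,;\theta_i,\psi_i)$.

**Definition 3.3. Dynamic regret:** Fix $N$, and put $\ell_x=\ell(\cdot\,;x,\psi_N)$ and $\operatorname{gap}(x)=\ell_x(x)-\min_\Theta\ell_x$. Then
$$\mathrm{Regret}^D_N(\psi_N)=\sum_{i=1}^N\operatorname{gap}(\theta_i).$$

We also use the label error on the learner's own distribution,
$$\Delta_i=\mathbb E_{\tau\sim p_{\theta_i}}\Big[\frac1T\sum_{t=1}^T\|\psi_i(s_t)-\psi_N(s_t)\|\Big].$$
For $f$-Cauchy supervisors, $\Delta_i\le f_i$ for all $i\le N$.

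### 3.2 Assumptions and Basic Estimates

The following assumptions are those of [2], and they are in force throughout.

**Assumption 3.1. Strong convexity:** Each $\ell(\cdot\,;x,\psi_i)$ with $x\in\Theta$ is $\alpha$-strongly convex, where $\alpha>0$.

**Assumption 3.2. Bounded Jacobian:** $\|\nabla_\theta\pi_\theta(s)\|\le G$ for all $\theta$ and $s$.

**Assumption 3.3. Bounded actions:** $\mathcal A$ has diameter $\delta$.

**Assumption 3.4. Lipschitz trajectories:** $\|p_x-p_y\|_1=2d_{TV}(p_x,p_y)\le\eta\|x-y\|$ for all $x,y\in\Theta$.

Define
$$\beta=2G\delta\eta,\qquad \rho=\beta/\alpha .$$
Since $\delta\le2\sup_{\mathcal A}\|a\|$, condition (1) implies $\rho<1$. For a step size $\lambda>0$, the proximal map of a loss $l$ is
$$P_l(z)=\operatorname*{argmin}_{\theta\in\Theta}\Big\{l(\theta)+\frac1{2\lambda}\|\theta-z\|^2\Big\}.$$

**Lemma 3.1.** *Let $x,y,\theta\in\Theta$.*

*(a) The gradients satisfy*
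$$\|\nabla\ell_x(\theta)\|\le2G\delta,\qquad \|\nabla\ell_x(\theta)-\nabla\ell_y(\theta)\|\le\beta\|x-y\|,\qquad \|\nabla\hat\ell_i(\theta)-\nabla\ell_{\theta_i}(\theta)\|\le2G\Delta_i .$$

*(b) If $q$ is in the normal cone of $\Theta$ at $x$, then $\operatorname{gap}(x)\le\|\nabla\ell_x(x)+q\|^2/(2\alpha)$. In particular, $\operatorname{gap}(x)\le2G^2\delta^2/\alpha$.*

*(c) If $l,\tilde l$ are differentiable and $\alpha$-strongly convex and $\theta=P_l(z)$, then*
$$(1+\lambda\alpha)\|P_l(z)-P_{\tilde l}(\tilde z)\|\le\|z-\tilde z\|+\lambda\|\nabla l(\theta)-\nabla\tilde l(\theta)\|.$$

## 4 Regret Analysis

We first allow arbitrary $\rho$, and then find the range in which simple updates suffice. No algorithm below needs to know $N$. The upper bounds hold for each realized supervisor sequence, so the supervisor may be trained on the learner's data. Proofs are in the supplementary material.

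### 4.1 Dynamic Regret at Any Sensitivity

Let $\kappa_d=0$ for $d\le3$, and $\kappa_d=(d-3)/(d-1)$ for $d\ge4$.

**Theorem 4.1.** *There is an absolute constant $C$ such that the following holds for every $\rho$, every $f$-Cauchy supervisor sequence and every $N$.*

*(a) Given $(f_i)$, the deterministic algorithm of Section 5 achieves*
$$\mathrm{Regret}^D_N(\psi_N)\le\frac{CG^2}{\alpha}\Big(d\,\delta^2(1+\eta D)^2N^{\kappa_d}+\sum_{i=1}^Nf_i^2\Big).$$

*(b) A version that is not given $(f_i)$ achieves the same bound for $d\ge4$. For $d\le3$ it achieves the bound with $\log(2N)$ in place of $N^{\kappa_d}$.*

Since $\kappa_d<1$, and $f_i\to0$ implies $\sum_{i\le N}f_i^2=o(N)$, sublinear regret does not require (1).

**Corollary 4.1.** *If the supervisors are $f$-Cauchy with $f_i\to0$, then $\mathrm{Regret}^D_N(\psi_N)=o(N)$ is achievable for every $\rho$, without knowledge of $(f_i)$.*

Both terms in Theorem 4.1 are necessary. Let $\mathcal C_d(f)$ be the class of problems with $f$-Cauchy supervisors and
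$$\Theta=[-1,1]^d,\qquad \mathcal A=[-2,2]^d,\qquad T=2,\qquad \pi_\theta\equiv\theta,\qquad \eta=3\sqrt d .$$
These problems have quadratic losses, with $\alpha=2$ and $G=1$.

**Theorem 4.2.** *For each $d$ there is $c_d>0$ with the following property. Let $(f_i)$ be nonnegative and nonincreasing with $f_1\le1$. Every randomized learner, even one given $N$ and $(f_i)$, satisfies*
$$\mathbb E\,\mathrm{Regret}^D_N(\psi_N)\ge c_d\Big(N^{\kappa_d}+\sum_{i=1}^Nf_i^2\Big)$$
*on some problem in $\mathcal C_d(f)$. The lower bound $\frac1{16}\sum_{i\le N}f_i^2$ holds even when actions do not affect the dynamics.*

Thus the minimax regret on $\mathcal C_d(f)$ is $N^{\kappa_d}+\sum_i f_i^2$, up to factors that depend only on $d$.

### 4.2 Dimension-Free Dynamic Regret

Consider the updates
$$\theta_{i+1}=P_{\hat\ell_i}(\theta_i)\quad\text{(proximal)},\qquad\qquad \theta_{i+1}=\Pi\big(\theta_i-\lambda\nabla\hat\ell_i(\theta_i)\big)\quad\text{(gradient)}.$$
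The greedy algorithm of [2] is the proximal update with $\lambda=\infty$.

Write $\|A\|_{(2)}$ for the sum of the two largest singular values of $A$, or for $|A|$ if $d=1$. This is a norm. Lemma 3.1(a) bounds it by $2\beta$ for the Jacobian of $x\mapsto\nabla\ell_x(\theta)$. Total variation gives more, because the worst case cannot occur in two directions at once.

**Lemma 4.1.** *Let $g$ be a measurable $\mathbb R^d$-valued function of the trajectory with $\|g\|\le2G\delta$. At almost every $x\in\Theta$, the Jacobian $M$ of $x\mapsto\int g\,dp_x$ satisfies $\|M\|_{(2)}\le\frac\pi2\beta$.*

When $\frac\pi2\beta<2\alpha$, the updates therefore shrink areas, although they may stretch lengths. The next definition states the property we use.

**Definition 4.1.** Let $\epsilon\ge0$ and $m>0$. A map $U:\Theta\to\Theta$ that extends smoothly to a neighborhood of $\Theta$ is *$(\epsilon,m)$-admissible* if, at every $x\in\Theta$, its Jacobian satisfies

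- $\|U'(x)\|_{(2)}\le2-m$, and
- $\|U'(x)-R\|\le\epsilon$ for some symmetric $R$ with $0\preceq R\preceq I$, which may depend on $x$.

The displacement of such a map is a gradient, up to a bounded antisymmetric correction.

**Lemma 4.2.** *If $U$ is $(\epsilon,m)$-admissible, there are a $C^1$ function $V$ and a continuous field $\Omega$ of antisymmetric matrices on $\Theta$ such that*
$$\nabla V(x)=(I+\Omega(x))(U(x)-x),\qquad\|\Omega(x)\|\le2\epsilon/m .$$

This potential controls the total squared movement of a perturbed orbit.

**Lemma 4.3.** *Let $U$ be a uniform limit of $(\epsilon,m)$-admissible maps. Put $K=1+2\epsilon/m$ and $\bar r=\max_\Theta\|U(x)-x\|$, and suppose $64K^2\epsilon\le1$. Any points $x_1,\dots,x_N\in\Theta$ with $x_{i+1}=U(x_i)+e_i$ satisfy*
$$\sum_{i<N}\|x_{i+1}-x_i\|^2\le4KD\bar r+8K^2\bar r^2+20K^2\sum_{i<N}\|e_i\|^2 .$$

Taking the label errors as the perturbations gives the regret bound.

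**Theorem 4.3.** *Suppose $\rho<4/\pi$, which holds in particular if $\alpha>\pi G\eta\sup_{\mathcal A}\|a\|$. For the proximal update let $L=\beta$. For the gradient update, assume also that the losses are $\gamma$-smooth in $\theta$, and let $L=\beta+\gamma$. Put*
$$\mu=2\alpha-\tfrac\pi2\beta>0,\qquad K=1+2L/\mu .$$
*If $64K^2L\lambda\le1$, then for every $\theta_1$, every supervisor sequence and every $N$,*
$$\mathrm{Regret}^D_N(\psi_N)\le\frac{32KG\delta D}{\alpha\lambda}+\frac{324K^2G^2}{\alpha}\Big(\delta^2+\sum_{i=1}^N\Delta_i^2\Big).$$

The bound does not involve $d$, and it measures label errors only on the states the learner visits. For $f$-Cauchy supervisors it is $O(1+\sum_i f_i^2)$, which has the optimal dependence on $(f_i)$ by Theorem 4.2. For example, if $f_i=i^{-2/3}$ the regret is bounded, while the bound in [2] grows as $N^{1/3}$.

**Theorem 4.4.** *The following hold with a fixed supervisor, affine policies and $\delta=2\sup_{\mathcal A}\|a\|$.*

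*(a) For every $\rho_0>4/\pi$ there are $c>0$ and a problem with $d=2$ and $\rho\le\rho_0$ on which both updates have regret at least $c\|\theta_1\|^2N$, for every sequence of step sizes.*

*(b) For every $\rho_0>1$ there is a problem with $d=1$ and $\rho\le\rho_0$ on which the greedy algorithm has regret $4\theta_1^2N$.*

*(c) There is a problem with $\rho<4/\pi$ that has exactly three policies of zero gap.*

So the factor $4$ in (1) is optimal for the greedy algorithm, and the factor $\pi$ is optimal for the proximal and gradient updates. By (c), the updates in Theorem 4.3 need not be contractions in any metric.

## 5 An Algorithm for Sensitive Dynamics

The algorithm of Theorem 4.1 also takes proximal steps, but it chooses the center of each step, called the *anchor*, by a search. A policy that lands close to its anchor is nearly optimal on its own distribution. A policy that lands far away rules out a large ball of anchors. Costly rounds therefore make proportionally more progress.

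We assume $d\ge3$, regarding $\Theta$ as a subset of $\mathbb R^3$ otherwise. Set $\Lambda=32\beta+G\delta/D$ and $\lambda=1/\Lambda$.

A *record* consists of an anchor $z_j\in\mathbb R^d$, a parameter $x_j\in\Theta$, and a stored loss $\tilde\ell_j$ that was observed in a round in which $x_j$ was played. Put
$$h_j=z_j-x_j,\qquad r_j=\|h_j\|/12,$$
and let $B_j$ be the open ball of radius $r_j$ about $z_j$. The *skeleton* of a cube is the union of the boundaries of its $2^d$ half-size subcubes.

The search starts from the cube $Q$ with center $\theta_1$ and side $8D$. The first record has $z_1$ at a corner of $Q$ and $x_1=\theta_1$. Given $k$ records, the next is formed as follows.

1. While $B_1,\dots,B_k$ cover the skeleton of $Q$, replace $Q$ by a half-size subcube on which
$$\hat H(z)=\sum_{j\le k}\max\{r_j-\|z-z_j\|,0\}\,h_j$$
has a well-defined, nonzero Brouwer degree at $0$. The search is *stuck* if some $h_j=0$, if no subcube qualifies, or if the new cube has diameter below $\min_j r_j$.
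2. Choose an uncovered point $z_{k+1}$ of the skeleton with $\|z_{k+1}-z_j\|=r_j$ for some $j\le k$. Such a point exists because the skeleton is connected and is partly, but not fully, covered.
3. For this $j$, set $x_{k+1}=P_{\tilde\ell_j}(z_{k+1})$.

**Known convergence rate.** Play each $x_k$ until a round $i$ with $64Gf_i\le\Lambda\|h_k\|$ has been played. Store $\tilde\ell_k=\hat\ell_i$ and form the next record.

**Unknown convergence rate.** For $n=1,2,4,\dots$, run a fresh search in rounds $n,\dots,2n-1$. Play each $x_k$ once, store the loss, and compute the observed gap $\hat g_k=\tilde\ell_k(x_k)-\min_\Theta\tilde\ell_k$. Stop searching when the search is stuck or when
$$n\min_{j\le k}\hat g_j\le\sum_{j\le k}\hat g_j. \tag{2}$$
For the rest of the epoch, replay the $x_j$ with the smallest observed gap.

## 6 Conclusion

Sublinear dynamic regret against a converging supervisor needs no stability condition, and its optimal order is $N^{\kappa_d}+\sum_i f_i^2$. Proximal and gradient updates attain a dimension-free rate for $\rho<4/\pi$ and can fail for any larger value.

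Several questions remain. The instances that force $N^{\kappa_d}$ use $\rho=12d$, and we have not determined the best rate for general algorithms when $4/\pi\le\rho<12d$. We do not know whether the logarithm in Theorem 4.1(b) is necessary. Finally, as in [2], the learner observes population losses, and optimal rates from sampled trajectories are not addressed here.

---

# Supplementary Material

## A Basic Estimates

### A.1 Proof of Lemma 3.1

(a) By dominated convergence, $\nabla\ell_x(\theta)=\int g_\theta\,dp_x$, where
$$g_\theta(\tau)=\frac2T\sum_{t=1}^T\nabla_\theta\pi_\theta(s_t)^\top\big(\pi_\theta(s_t)-\psi_N(s_t)\big),\qquad\|g_\theta\|\le2G\delta. \tag{3}$$
This gives the first bound, and Assumption 3.4 gives the second. Replacing $\psi_N$ by $\psi_i$ in (3) and subtracting gives the third.

(b) For $\theta\in\Theta$ we have $\langle q,x-\theta\rangle\ge0$. By strong convexity,
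$$\ell_x(x)-\ell_x(\theta)\le\langle\nabla\ell_x(x)+q,x-\theta\rangle-\tfrac\alpha2\|x-\theta\|^2\le\frac{\|\nabla\ell_x(x)+q\|^2}{2\alpha}.$$

(c) Let $\tilde\theta=P_{\tilde l}(\tilde z)$. Adding the two optimality conditions gives
$$\big\langle\theta-\tilde\theta-(z-\tilde z)+\lambda\nabla l(\theta)-\lambda\nabla\tilde l(\tilde\theta),\ \theta-\tilde\theta\big\rangle\le0.$$
Now use $\langle\nabla\tilde l(\theta)-\nabla\tilde l(\tilde\theta),\theta-\tilde\theta\rangle\ge\alpha\|\theta-\tilde\theta\|^2$ and Cauchy–Schwarz. ∎

## B Dynamic Regret at Any Sensitivity

### B.1 Analysis of the Search

Fix $N$ and use the notation of Section 5. By Lemma 3.1, the map $x\mapsto P_{\ell_x}(z)$ is a contraction of $\Theta$ with modulus at most $\beta/\Lambda\le1/32$. Let $J(z)$ be its fixed point. The same lemma gives
$$\|J(z)-J(z')\|\le\|z-z'\|+\tfrac1{32}\|J(z)-J(z')\|.$$
So $J$ is $2$-Lipschitz, and $H(z)=z-J(z)$ is $3$-Lipschitz.

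On the boundary of the initial cube, $\|z-\theta_1\|\ge4D$ and $\|J(z)-\theta_1\|\le D$. Hence $\langle H(z),z-\theta_1\rangle>0$ there, and $H$ has degree one on that cube.

Call record $j$ *accurate* if
$$h_j\ne0,\qquad\|x_j-J(z_j)\|\le\|h_j\|/4,\qquad\operatorname{gap}(x_j)\le\Lambda^2\|h_j\|^2/\alpha .$$
Call it *reliable* if $\|\nabla\tilde\ell_j-\nabla\ell_{x_j}\|\le\Lambda\|h_j\|/32$ on $\Theta$.

Since $H(z_j)-h_j=x_j-J(z_j)$, an accurate record satisfies
$$9r_j\le\|H(z_j)\|\le15r_j,\qquad\|H(z)-h_j\|\le\|h_j\|/2\quad\text{for }z\in\overline{B_j}. \tag{4}$$
In particular, every zero of $H$ is at distance at least $3r_j$ from $z_j$.

**Lemma B.1.** *The first record is accurate. If records $1,\dots,k$ are accurate and reliable, then the search forms record $k+1$ without getting stuck, and that record is accurate. Every cube selected up to that point contains a zero of $H$.*

*Proof.* The first record has $\|h_1\|\ge4D$ and $\Lambda\|h_1\|\ge4G\delta$. It is therefore accurate, by Lemma 3.1(b).

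By (4), $\langle H,h_j\rangle>0$ on $B_j$. Thus $\langle H,\hat H\rangle>0$ on a covered skeleton, and the linear homotopy between $H$ and $\hat H$ does not vanish there. The two maps have the same degree on each subcube. By additivity of the degree and induction, some subcube always qualifies, and $H$ has nonzero degree on every selected cube. A newly selected cube thus contains a zero of $H$. It also meets some $B_j$, so its diameter exceeds $2r_j$. Hence the search is not stuck, and step 1 terminates.

Write $z,x,h$ for the new anchor, parameter and difference, and let $j$ be the index chosen in step 2. Then
$$\|x_j-J(z)\|\le\tfrac14\|h_j\|+2r_j\le\tfrac12\|h_j\|.$$
We have $x=P_{\tilde\ell_j}(z)$ and $J(z)=P_{\ell_{J(z)}}(z)$. Reliability and Lemma 3.1 give
$$\|x-J(z)\|\le\tfrac1{32}\|h_j\|+\tfrac1{32}\|x_j-J(z)\|\le\tfrac1{16}\|h_j\|.$$
By (4), $\|h\|\ge\|H(z)\|-\frac1{16}\|h_j\|\ge\frac7{16}\|h_j\|>0$. So $\|x-J(z)\|\le\|h\|/7$.

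Finally, $q=\Lambda h-\nabla\tilde\ell_j(x)$ is in the normal cone at $x$, and $\|x-x_j\|\le\|h_j\|$. Therefore
$$\|\nabla\ell_x(x)+q\|\le\Lambda\|h\|+\beta\|x-x_j\|+\tfrac\Lambda{32}\|h_j\|\le\tfrac87\Lambda\|h\|.$$
Lemma 3.1(b) gives $\operatorname{gap}(x)\le\Lambda^2\|h\|^2/\alpha$. ∎

**Lemma B.2.** *If records $1,\dots,k-1$ are reliable, then*
$$\sum_{j\le k}\operatorname{gap}(x_j)\le\Gamma k^{\kappa_d},\qquad\text{where }\Gamma=10^6d\Lambda^2D^2/\alpha .$$

*Proof.* By Lemma B.1, all $k$ records are accurate. For $j<j'$ we have $\|z_j-z_{j'}\|\ge r_j$, because $z_{j'}$ was uncovered when chosen. By (4),
$$9r_{j'}\le15r_j+3\|z_j-z_{j'}\|\le18\|z_j-z_{j'}\|.$$
So the open balls of radius $r_j/3$ about the points $z_j$ are disjoint.

Consider the anchors chosen while the current cube has side $w$. Its skeleton is a union of $3d$ cubes of dimension $d-1$ and side $w$. The current cube contains a zero of $H$, so $3r_j\le\sqrt d\,w$, that is, $r_j/(3\sqrt d)\le w/9$. The ball of radius $r_j/3$ about $z_j$ therefore contains a $(d-1)$-cube of side $r_j/(3\sqrt d)$ that lies in the skeleton and has $z_j$ as a vertex. Comparing $(d-1)$-dimensional volumes gives
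$$\sum r_j^{d-1}\le3d\,(3\sqrt d\,w)^{d-1}$$
for these anchors.

Now sum over $w=8D,4D,2D,\dots$. Since $d\ge3$, this yields $\sum_{j\le k}r_j^{d-1}\le4d(24\sqrt dD)^{d-1}$. By Hölder's inequality and $(4d)^{2/(d-1)}\le12$,
$$\sum_{j\le k}\|h_j\|^2=144\sum_{j\le k}r_j^2\le144\cdot12\cdot576\,dD^2k^{1-2/(d-1)}\le10^6dD^2k^{\kappa_d}.$$
The gap bound in the definition of accuracy completes the proof. ∎

### B.2 Proof of Theorem 4.1

Since $\Lambda D=G\delta(1+64\eta D)$, the quantity $\Gamma$ has the form of the first coefficient in the theorem. Replacing $d<3$ by $3$ changes only the constant.

(a) Every loss stored by round $N$ is reliable, by Lemma 3.1(a) and the waiting rule. By Lemma B.2, the rounds in which a loss is stored cost at most $\Gamma N^{\kappa_d}$ in total. In any other round $i$, the current record is accurate and $\Lambda\|h_k\|<64Gf_i$. That round costs at most $4096G^2f_i^2/\alpha$.

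(b) Consider the epoch starting at round $n\le N$, truncated at round $N$. For $j\le n\le i\le N$, the triangle inequality through $\psi_j$ gives $\|\psi_i(s)-\psi_N(s)\|\le2f_j$. So all gradient errors in the epoch are at most $\varepsilon_n=4G\min_{j\le n}f_j$, and
$$n\varepsilon_n^2\le32G^2\sum_{n/2<j\le n}f_j^2. \tag{5}$$

Let $g_j=\operatorname{gap}(x_j)$. The minimizer of $\ell_{x_j}$ is within $\sqrt{2g_j/\alpha}$ of $x_j$, and $\tilde\ell_j-\ell_{x_j}$ is $\varepsilon_n$-Lipschitz. Thus $g_j\le\hat g_j+\varepsilon_n\sqrt{2g_j/\alpha}$. The same holds with the two losses exchanged, so
$$g_j\le2\hat g_j+2\varepsilon_n^2/\alpha,\qquad\hat g_j\le2g_j+2\varepsilon_n^2/\alpha. \tag{6}$$

The first unreliable record, if there is one, is accurate and has $\Lambda\|h_j\|<32\varepsilon_n$. By (6), its observed gap is at most $b=2050\varepsilon_n^2/\alpha$.

Let $k$ be the number of search rounds in the epoch, and let $S=\sum_{j\le k}\hat g_j$. There are two cases.

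- If records $1,\dots,k-1$ are reliable, Lemma B.2 and (6) give $S\le2\Gamma n^{\kappa_d}+2n\varepsilon_n^2/\alpha$.
- Otherwise $\min_{j<k}\hat g_j\le b$. Test (2) failed after record $k-1$, so $\sum_{j<k}\hat g_j\le nb$. Also $\hat g_k\le2G^2\delta^2/\alpha\le\Gamma$, by the argument for Lemma 3.1(b).

In both cases $S\le2\Gamma n^{\kappa_d}+nb$.

If the epoch has replay rounds, then either (2) holds, or the search is stuck and so some record is unreliable. Hence $n\min_j\hat g_j\le\max\{S,nb\}$. By (6), the whole epoch costs at most
$$2S+2\max\{S,nb\}+2n\varepsilon_n^2/\alpha\le8\Gamma n^{\kappa_d}+5nb.$$

It remains to sum over the epochs. The index ranges in (5) are disjoint. The sum of $n^{\kappa_d}$ is at most $5N^{\kappa_d}$ for $d\ge4$, and at most $\log_2(2N)$ for $d\le3$. ∎

### B.3 Proof of Theorem 4.2

Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. A *discrete Brouwer function* is a map $\phi:\{1,\dots,n\}^d\to\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$ such that $v+\phi(v)$ always lies in the grid, and $\|\phi(v)-\phi(v')\|_\infty\le1$ whenever $\|v-v'\|_\infty\le1$. Every such map has a zero. We use the following result.

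**Chen and Teng [17, Theorem 2.2].** *There is a constant $c$ such that, for $d\ge2$ and all sufficiently large $n$, any randomized algorithm that finds a zero of every discrete Brouwer function makes at least $(n/c^d)^{d-1}$ queries in expectation on some input.*

We prove a separate lower bound for each of the two terms. The larger of the two is at least half their sum.

*The term $N^{\kappa_d}$ for $d\ge4$.* Identify the grid with the grid of mesh $w=2/(n-1)$ in $\Theta$. Let $\bar\phi$ be the multilinear interpolation of $\phi$, and put $F(x)=x+w\bar\phi(x)$. Then $F$ interpolates a map from the grid to itself, so $F(\Theta)\subset\Theta$. Each partial derivative of $w\bar\phi$ has $\ell_1$ norm at most $2$, so
$$\|F(x)-F(y)\|_1\le3\|x-y\|_1\le3\sqrt d\,\|x-y\|.$$

Let the initial state be $0$. Under action $a$, the second state lies in $\{-1,1\}^d$ and has independent coordinates with mean $F(\Pi a)$. The supervisor is $\psi(s)=2s$ in every round. Subadditivity of total variation over products gives $\|p_x-p_y\|_1\le\|F(x)-F(y)\|_1$, so the problem belongs to $\mathcal C_d(f)$. Moreover,
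$$\ell_x(\theta)=\|\theta\|^2-2\langle\theta,F(x)\rangle+2d,\qquad\operatorname{gap}(x)=w^2\|\bar\phi(x)\|^2.$$
A round can therefore be simulated by querying $\phi$ at the $2^d$ vertices of a cell containing $\theta_i$.

No two vertices of a cell carry opposite unit vectors. If none of them is a zero of $\phi$, then $\|\bar\phi\|_1=1$ throughout the cell, and the gap there is at least $w^2/d$.

Suppose a learner has expected regret at most $Nw^2/(2d)$ for every $\phi$. By Markov's inequality, a simulation of its $N$ rounds queries a zero with probability at least $1/2$. Independent repetition finds a zero in at most $2^{d+1}N$ expected queries. This contradicts the quoted theorem for $n=\lceil C_dN^{1/(d-1)}\rceil$, if $C_d$ is large enough. So some $\phi$ forces expected regret above $Nw^2/(2d)$, which is at least $c_d'N^{1-2/(d-1)}$ for a constant $c_d'>0$.

*The term $N^{\kappa_d}=1$ for $d\le3$.* Use a single state and a fixed supervisor equal to $\pm\mathbf e_1$, with a uniformly random sign. The first round costs at least $1$ in expectation.

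*The term $\sum_i f_i^2$.* Again use a single state. For each $k\ge1$ with $f_1>2^{-k}$, let $t_k$ be the last $i\le N$ with $f_i>2^{-k}$, and draw an independent uniform sign $\xi_k$. Set
$$\psi_i=\mathbf e_1\sum_{k:\,t_k\le i}\xi_k2^{-k-1}\in\Theta .$$
If $t_k>i$, then $2^{-k}<f_i$. Summing the geometric series shows that the supervisors are $f$-Cauchy.

If $i\le N$ and $2^{-k}<f_i\le2^{1-k}$, then $t_k\ge i$, so $\theta_i$ is chosen before $\xi_k$ affects any label. Conditioning on the other signs and on the learner's randomness gives
$$\mathbb E\operatorname{gap}(\theta_i)=\mathbb E\|\theta_i-\psi_N\|^2\ge4^{-k-1}\ge f_i^2/16 .$$
Sum over $i$, and fix signs for which the expected regret is at least its average. ∎

## C Dimension-Free Dynamic Regret

### C.1 Proof of Lemma 4.1

The map is $\beta$-Lipschitz, which settles the case $d=1$. Let $d\ge2$, and first suppose that $g$ takes finitely many values $g_k$ on a partition $(E_k)$. By Rademacher's theorem, the gradients $m_k=\nabla_xp_x(E_k)$ exist at almost every $x$. At such a point $M=\sum_kg_km_k^\top$, and Assumption 3.4 gives
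$$\sum_k|\langle m_k,v\rangle|\le\eta\qquad\text{for every unit vector }v .$$

Let $(u_1,v_1)$ and $(u_2,v_2)$ be the top two pairs of singular vectors of $M$. We use Cauchy–Schwarz and the identity $\sqrt{a^2+b^2}=\frac14\int_0^{2\pi}|a\cos t+b\sin t|\,dt$:
$$
\begin{aligned}
\|M\|_{(2)}&=\sum_k\sum_{j=1}^2\langle u_j,g_k\rangle\langle m_k,v_j\rangle
\le2G\delta\sum_k\sqrt{\langle m_k,v_1\rangle^2+\langle m_k,v_2\rangle^2}\\
&=\frac{2G\delta}4\int_0^{2\pi}\sum_k|\langle m_k,v_1\cos t+v_2\sin t\rangle|\,dt\le\frac\pi2\beta .
\end{aligned}
$$

A general $g$ is a uniform limit of finitely valued functions $g^{(n)}$ with $\|g^{(n)}\|\le2G\delta$. The map $x\mapsto\int(g-g^{(n)})\,dp_x$ has Lipschitz constant at most $\eta\sup\|g-g^{(n)}\|$. Hence the Jacobians converge wherever they all exist, which is almost everywhere. ∎

### C.2 Proof of Lemma 4.2

Let $X(x)=U(x)-x$. Since $x+tX(x)\in\Theta$ for $x\in\Theta$ and $0\le t\le1$, the forward flow $\varphi_t$ of $X$ preserves $\Theta$. Put $Y_t=\varphi_t'(x)$ and $A_t=X'(\varphi_t(x))$. Then
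$$\dot Y_t=A_tY_t,\qquad X(\varphi_t(x))=Y_tX(x),\qquad\|A_t-A_t^\top\|\le2\epsilon .$$

Let $u,v$ be linearly independent, and consider the area of the parallelogram spanned by $Y_tu$ and $Y_tv$. Its logarithmic derivative is $\langle a,A_ta\rangle+\langle b,A_tb\rangle$, where $a,b$ is an orthonormal basis of its plane. This is at most $\|U'\|_{(2)}-2\le-m$. So the area is at most $e^{-mt}\|u\|\|v\|$.

For an antisymmetric matrix $W$, the quantity $|\langle y,Wy'\rangle|$ is at most $\|W\|$ times the area spanned by $y$ and $y'$. Therefore
$$W_t:=Y_t^\top(A_t-A_t^\top)Y_t\qquad\text{satisfies}\qquad\|W_t\|\le2\epsilon e^{-mt}.$$
The antisymmetric matrices $\Omega_t=\int_0^tW_s\,ds$ thus converge uniformly on $\Theta$ to a continuous $\Omega$ with $\|\Omega\|\le2\epsilon/m$.

We claim that
$$(I+\Omega_t)X=Y_t^\top X(\varphi_t)-\nabla\int_0^t\|X(\varphi_s)\|^2\,ds. \tag{7}$$
Both sides equal $X$ at $t=0$. The time derivative of the right side is
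$$Y_t^\top(A_t^\top+A_t)X(\varphi_t)-2Y_t^\top A_t^\top X(\varphi_t)=W_tX,$$
which is also the time derivative of the left side. This proves (7).

The spatial Jacobian of the right side of (7) is $Y_t^\top A_tY_t$ plus a linear combination of Hessians. That Jacobian minus its transpose is therefore $W_t$. By Stokes' theorem, the circulation of $(I+\Omega_t)X$ around a triangle in $\Theta$ is at most $2\epsilon e^{-mt}$ times the area of the triangle, in absolute value.

Letting $t\to\infty$, the continuous field $(I+\Omega)X$ has zero circulation around every triangle. Since $\Theta$ is convex, it is the gradient of a function $V$. ∎

### C.3 Proof of Lemma 4.3

For fixed points $x_i$, the claimed inequality is preserved under uniform limits of $U$. We may therefore assume that $U$ is admissible. Let $X(x)=U(x)-x$, and put
$$v_i=X(x_i),\qquad y_i=x_{i+1}-x_i=v_i+e_i,\qquad b_i=\Big(\int_0^1\|X'(x_i+ty_i)y_i\|^2dt\Big)^{1/2} .$$
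Then $\|X(x_i+ty_i)-v_i\|\le b_i$ for $0\le t\le1$.

*Increase of the potential.* Take $V$ and $\Omega$ from Lemma 4.2. We have $\langle(I+\Omega)y_i,y_i\rangle=\|y_i\|^2$ and $\|I+\Omega\|\le K$. On the segment from $x_i$ to $x_{i+1}$, the field $X$ is within $b_i+\|e_i\|$ of $y_i$. Integrating $\nabla V$ along this segment gives
$$V(x_{i+1})-V(x_i)\ge\|y_i\|^2-K\|y_i\|(b_i+\|e_i\|)\ge\tfrac12\|y_i\|^2-K^2b_i^2-K^2\|e_i\|^2. \tag{8}$$

*Bound on $b_i$.* Let $A$ be a Jacobian of $U$, and let $R$ be as in Definition 4.1. Since $(I-R)^2\preceq I-R\preceq I$ and $\epsilon\le1$, every vector $y$ satisfies
$$\|(A-I)y\|^2\le\langle y,(I-R)y\rangle+3\epsilon\|y\|^2\le\langle y,(I-A)y\rangle+4\epsilon\|y\|^2.$$
Integrating along the segment gives $b_i^2\le\langle y_i,v_i-v_{i+1}\rangle+4\epsilon\|y_i\|^2$. Since $y_i=v_i+e_i$ and $\|v_i-v_{i+1}\|\le b_i$,
$$\langle y_i,v_i-v_{i+1}\rangle\le\tfrac12\big(\|v_i\|^2-\|v_{i+1}\|^2\big)+\tfrac12b_i^2+\|e_i\|b_i .$$
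Using $\|e_i\|b_i\le\frac14b_i^2+\|e_i\|^2$, we obtain
$$b_i^2\le2\big(\|v_i\|^2-\|v_{i+1}\|^2\big)+4\|e_i\|^2+16\epsilon\|y_i\|^2. \tag{9}$$

*Summation.* The oscillation of $V$ on $\Theta$ is at most $KD\bar r$. Substituting (9) into (8) and summing over $i<N$ gives
$$\big(\tfrac12-16K^2\epsilon\big)\sum_{i<N}\|y_i\|^2\le KD\bar r+2K^2\bar r^2+5K^2\sum_{i<N}\|e_i\|^2.$$
The factor on the left is at least $1/4$. ∎

### C.4 Admissibility of the Updates

Let $U$ be the update computed with labels from $\psi_N$. For the proximal update, $U(x)=P_{\ell_x}(x)$, and we set $\lambda'=\lambda/(1+\lambda\alpha)$. For the gradient update, $U(x)=\Pi(x-\lambda\nabla\ell_x(x))$, and we set $\lambda'=\lambda$.

**Lemma C.1.** *Under the hypotheses of Theorem 4.3, $U$ is a uniform limit of $(\lambda'L,\lambda'\mu)$-admissible maps.*

*Proof.* For a Lipschitz map $F$ on a convex body and $0<\nu<1$, define
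$$F^\nu(x)=\int F((1-\nu)x+\nu y)\,\chi(y)\,dy,$$
where $\chi$ is a smooth probability density with compact support in the interior of the body. A change of variables moves $x$ into $\chi$, so $F^\nu$ extends smoothly to the whole space. On the body, its Jacobian is $1-\nu$ times an average of Jacobians of $F$. Also $F^\nu\to F$ uniformly as $\nu\to0$.

First apply this averaging to $x\mapsto p_x$. This preserves strong convexity, $\gamma$-smoothness and Assumption 3.4. By Lemma 3.1, it changes $U$ by at most $\lambda\beta\nu D$. The proof of Lemma 4.1 uses only Assumption 3.4, so it applies to the averaged family.

We may therefore assume that $x\mapsto\nabla\ell_x(\theta)$ is smooth for every $\theta$. By (3), Lemma 4.1 and continuity in $x$, its Jacobian $M$ satisfies
$$\|M\|\le\beta,\qquad\|M\|_{(2)}\le\tfrac\pi2\beta\qquad\text{for all }\theta,x\in\Theta .$$

*Proximal update.* The map $S(z,x)=P_{\ell_x}(z)$ is Lipschitz on $\Theta\times\Theta$. As a function of $z$, it is the gradient of a convex function [21], and it is $(1-\lambda'\alpha)$-Lipschitz by Lemma 3.1(c). So almost everywhere $\partial_zS$ is symmetric, with spectrum in $[0,1-\lambda'\alpha]$.

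Lemma 3.1(c) also gives $\|\partial_xS\,v\|\le\lambda'\|Mv\|$ for all $v$, with $M$ evaluated at $\theta=S(z,x)$. By the min–max characterization of singular values,
$$\|\partial_xS\|\le\lambda'\beta,\qquad\|\partial_xS\|_{(2)}\le\tfrac\pi2\lambda'\beta .$$

These constraints on the two partial Jacobians define convex sets containing $0$, so $S^\nu$ satisfies them everywhere. The map $x\mapsto S^\nu(x,x)$ takes values in $\Theta$, and its Jacobian is the sum of the two partial Jacobians. Since $2(1-\lambda'\alpha)+\frac\pi2\lambda'\beta=2-\lambda'\mu$, this map is admissible with $R=\partial_zS^\nu$. It converges uniformly to $U$.

*Gradient update.* Let $S(z,x)=z-\lambda\nabla\ell_x(z)$. Since $\lambda\gamma\le1$, almost everywhere $\partial_zS$ is symmetric with spectrum in $[1-\lambda\gamma,1-\lambda\alpha]\subset[0,1]$. Also $\partial_xS=-\lambda M$. So the Jacobian of $x\mapsto S^\nu(x,x)$ has the form $(1-\nu)(I-E)$, where
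$$\|E\|\le\lambda L,\qquad\|I-E\|_{(2)}\le2-\lambda\mu .$$

Compose this map with a standard mollification of $\Pi$. The mollified projection takes values in $\Theta$ and has symmetric Jacobians $0\preceq\bar R\preceq I$. The composition has Jacobian $(1-\nu)\bar R(I-E)$, so it is admissible with $R=(1-\nu)\bar R$. It converges uniformly to $U$ as both smoothing parameters tend to zero. ∎

### C.5 Proof of Theorem 4.3

By Lemma 3.1, the iterates satisfy $\theta_{i+1}=U(\theta_i)+e_i$ with $\|e_i\|\le2G\lambda\Delta_i$. The optimality condition of either update gives $\|U(x)-x\|\le2G\delta\lambda$. Lemmas C.1 and 4.3 apply with $K=1+2L/\mu$, and they give
$$\frac1{\lambda^2}\sum_{i<N}\|\theta_{i+1}-\theta_i\|^2\le\frac{8KG\delta D}\lambda+32K^2G^2\delta^2+80K^2G^2\sum_{i<N}\Delta_i^2. \tag{10}$$

Let $\bar\theta=\theta_{i+1}$ for the proximal update and $\bar\theta=\theta_i$ for the gradient update. In both cases,
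$$q=(\theta_i-\theta_{i+1})/\lambda-\nabla\hat\ell_i(\bar\theta)$$
lies in the normal cone at $\theta_{i+1}$, and
$$\|\nabla\ell_{\theta_{i+1}}(\theta_{i+1})+q\|\le(1/\lambda+L)\|\theta_{i+1}-\theta_i\|+2G\Delta_i .$$
Since $\lambda L\le1$, Lemma 3.1(b) gives
$$\operatorname{gap}(\theta_{i+1})\le\frac4\alpha\Big(\frac{\|\theta_{i+1}-\theta_i\|^2}{\lambda^2}+G^2\Delta_i^2\Big).$$
Sum over $i<N$, substitute (10), and add $\operatorname{gap}(\theta_1)\le2G^2\delta^2/\alpha$. The stated bound follows because $K\ge1$. ∎

### C.6 Proof of Theorem 4.4

Let $\Theta$ and $\mathcal A$ be the balls of radii $r$ and $1+r$ about $0$ in $\mathbb R^d$. The initial state is $0$, and all other states are absorbing unit vectors. Take $\pi_\theta(s)=\theta-s$ and $\psi(s)=s$. Then $\alpha=\gamma=2$, $G=1$ and $\delta=2(1+r)$.

Let $T\ge2$ and $k=T/(T-1)$. In each example below, the second state has mean $k\zeta x/2$ under $\pi_x$, for a scalar $\zeta$. This gives
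$$\ell_x(\theta)=\|\theta-\zeta x\|^2+\text{a term independent of }\theta .$$

(a) Identify $\mathbb R^2$ with $\mathbb C$, and let $\zeta=1+\mathrm i\omega$ with $0<\omega\le1$. Under action $a$, the second state $u$ has density $1+k\langle\zeta\Pi a,u\rangle$ with respect to the uniform law on the circle. This is nonnegative for small $r$, and it has the required mean.

The average of $|\cos t|$ is $2/\pi$, so Assumption 3.4 holds with $\eta=2k|\zeta|/\pi$. Hence
$$\rho=\frac4\pi(1+r)k|\zeta|,$$
which is at most $\rho_0$ when $r$ and $\omega$ are small and $T$ is large.

Both updates take the form $\theta_{i+1}=\Pi\big((1+\mathrm i\omega t_i)\theta_i\big)$ with $t_i$ real. For step size $\lambda_i$, the gradient update has $t_i=2\lambda_i$ and the proximal update has $t_i=2\lambda_i/(1+2\lambda_i)$. So $\|\theta_i\|$ never decreases.

The distance from $\zeta x$ to $\Theta$ is at most $(|\zeta|-1)\|x\|\le\omega^2\|x\|/2$. Therefore
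$$\operatorname{gap}(x)\ge\omega^2\|x\|^2-\tfrac14\omega^4\|x\|^2\ge\tfrac34\omega^2\|x\|^2,$$
and the regret is at least $\frac34\omega^2\|\theta_1\|^2N$.

(b) Let $d=1$ and let $\zeta$ be real. Under action $a$, the second state $u=\pm1$ has probability $\frac12+\frac14k\zeta u\,\Pi a$. Then $\eta=k|\zeta|/2$ and $\rho=(1+r)k|\zeta|$. Take $\zeta=-1$, with $r$ small and $T$ large. The greedy algorithm alternates between $\theta_1$ and $-\theta_1$, and each round costs $4\theta_1^2$.

(c) In the construction of (b), take $\zeta=1.1$, $r=0.01$ and $T=101$. Then $\rho<1.13<4/\pi$. The gap vanishes exactly when $x=\Pi(\zeta x)$, that is, when $x\in\{-r,0,r\}$. ∎
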